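# Examples of Non-Existence in the Topology Optimization of Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evgrafov (*Appl. Math. Optim.*, vol. 52, pp. 263–277, 2005) proved that the power of a Stokes flow attains its minimum over solid–fluid designs of bounded fluid volume, and that two porous approximations recover the minimizers. He raised the same question for Navier–Stokes flows. We show that these results do not survive the addition of inertia.

In two and three dimensions, and for every volume fraction, we give an explicit multiply connected domain and a boundary velocity, with no body force, for which the steady Navier–Stokes problem has no optimal design. This holds for all positive Reynolds numbers outside a discrete set, including all sufficiently small ones. Both porous approximations then converge strongly, but the example can be adjusted so that, at large Reynolds numbers, their limit design is worse than the infimum by any prescribed factor.

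With a suitable smooth body force, non-existence occurs in every bounded planar Lipschitz domain with a hole, and it extends to the relaxed porous problem. It also persists under a perimeter penalty of any weight, provided that the domain contains a closed disc of the required solid volume. There is a three-dimensional example with the same properties. Finally, for time-harmonic Stokes flows above a frequency threshold, we give a force for which non-existence persists even when walls of zero thickness are admitted.

**Key Words.** Topology optimization, Navier–Stokes flow, Non-existence, Perimeter regularization.

**AMS Classification.** 49J20, 49J45, 49Q10, 76D55.

## 1. Introduction

Optimal design problems without geometric restrictions often have no solution. For Dirichlet problems, the classical counterexamples use a tracking functional whose target can be approached by domains but is produced by none of them [BD]. Energy functionals behave much better, because the state and the design then minimize the same quantity.

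In fluid mechanics this observation underlies the method of Borrvall and Petersson [BP], who minimized the power of a Stokes flow by distributing a porous material. Evgrafov [Ev1] allowed the material to become impermeable. He proved that both the relaxed problem and the black–white (solid–fluid) problem have solutions, and that the latter are obtained as limits of two porous approximations. He also observed that a wall can disappear in a limit of designs while continuing to affect the flow [Ev1, Example 7.1]. For the power of a Stokes flow this does no harm, since removing a wall never increases the objective. His paper closes by proposing the black–white problem for Navier–Stokes flows.

Power minimization for such flows has since become a standard computation [GSH], [OOB]. The existence theory, however, concerns modified problems. In [Ev2] obstructions to the direct method are identified, and they are removed by filtering the design and relaxing incompressibility. Garcke and Hecht [GH] prove existence for a phase field model (see also [HKS]), and relate it, under additional assumptions, to a black–white problem with a perimeter penalty. The failure of the direct method does not decide whether minimizers exist. We know of no earlier instance in which the infimum of the power is shown to be unattained.

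In this paper we construct such instances, for all positive Reynolds numbers outside a discrete set. In a domain with a hole we find an optimal Stokes flow whose inertial force is the gradient of a *multivalued* pressure, and whose velocity vanishes on a surface that cuts the passage around the hole. A wall on that surface can carry the pressure jump without disturbing the flow. Designs approximating this wall therefore bring the Navier–Stokes power down to the Stokes minimum, while no design reaches it. The wall can be imitated by small balls of negligible total surface area, which is why a perimeter penalty need not help.

The paper is organized as follows. Section 2 states the design problems, and Section 3 develops the approximation of walls. Section 4 contains the explicit example without body force, and Section 5 determines the limits of its porous approximations. Section 6 treats the relaxed and the perimeter-penalized problems, using a body force. In Section 7 we show that unsteady inertia causes non-existence by a different mechanism. Section 8 lists some open questions.

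## 2. Prerequisites

### 2.1. *Notation*

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. The data are a force $f\in L^2(\Omega)$, a boundary velocity $g\in H^{1/2}(\Gamma)$ of zero total flux, and a volume fraction $\gamma\in(0,1)$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and set

$$
\mathcal U=\{u\in H^1(\Omega)\mid \operatorname{div}u=0,\ u=g\text{ on }\Gamma\},\qquad
\mathcal V=\{v\in H^1_0(\Omega)\mid\operatorname{div}v=0\}.
$$

The space $\mathcal V$ carries the norm $\|\nabla v\|$, and its elements are extended by zero outside $\Omega$. We use $w^\perp=(-w_2,w_1)$ and $\nabla^\perp\psi=(-\partial_2\psi,\partial_1\psi)$. When $d=3$, planar vectors are given a zero third component.

As in [Ev1], the design sets are

$$
\mathcal H=\Big\{\rho\in L^\infty(\Omega;[0,1])\ \Big|\ \int_\Omega\rho\le\gamma|\Omega|\Big\},\qquad
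\widetilde{\mathcal H}=\{\rho\in\mathcal H\mid\rho\in\{0,1\}\text{ a.e.}\}.
$$

The inverse permeability is $\alpha(\rho)=\rho^{-1}-1\in[0,\infty]$, with the convention $\infty\cdot0=0$. The total variation of $\rho$ in $\Omega$ is denoted by $\operatorname{Per}(\rho)$.

We call $E\subset(0,\infty)$ *discrete* if $E\cap(0,t)$ is finite for every $t$. Such a set omits all sufficiently small positive numbers.

### 2.2. *Flow Equations*

Let $R\ge0$ be the Reynolds number and let $a\colon\Omega\to[0,\infty]$ be measurable. Denote by $\mathcal U(a)$ and $\mathcal V(a)$ the subsets of $\mathcal U$ and $\mathcal V$ on which $\int_\Omega a|\cdot|^2$ is finite. A *flow for $a$* is a field $u\in\mathcal U(a)$ such that

$$
\int_\Omega\nabla u:\nabla v+\int_\Omega a\,u\cdot v+R\,b(u,u,v)=\int_\Omega f\cdot v\qquad\forall v\in\mathcal V(a),\tag{1}
$$

where $b(u,w,v)=\int_\Omega((u\cdot\nabla)w)\cdot v$. If $a=\alpha(\chi_G)$, we speak of a *flow through $G$*. In that case $u$ and $v$ vanish a.e. outside $G$, and (1) is the weak Navier–Stokes system in $G$. For $u,w\in H^1(\Omega)$ with $\operatorname{div}u=0$, and $v\in\mathcal V$, integration by parts gives

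$$
|b(u,w,v)|\le\|u\|_{L^4}\|w\|_{L^4}\|\nabla v\|.\tag{2}
$$

Suppose that $\mathcal U(a)\neq\emptyset$. For $F\in\mathcal V'$, let $\mathcal S_aF\in\mathcal U(a)$ be the unique solution of (1) with $R=0$ and right-hand side $\langle F,v\rangle$. The map $\mathcal S_a$ is affine, and its linear part $T_a\colon\mathcal V'\to\mathcal V$ has norm at most one. With

$$
\mathcal N(u)=f-R\,b(u,u,\cdot)\in\mathcal V',
$$

the flows for $a$ are the solutions of $u=\mathcal S_a\mathcal N(u)$. A flow is *non-degenerate* if $I-T_a\mathcal N'(u)$ is invertible on $\mathcal V$.

### 2.3. *Design Problems*

We use the power functionals of [BP] and [Ev1]:

$$
\mathcal J^{\mathcal S}(u)=\frac12\|\nabla u\|^2-\int_\Omega f\cdot u,\qquad
\mathcal J(a,u)=\mathcal J^{\mathcal S}(u)+\frac12\int_\Omega a|u|^2 .
$$

All problems below are posed over pairs $(\rho,u)$, so neither existence nor uniqueness of the flow is presupposed. The black–white problem is

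$$
\min\{\mathcal J^{\mathcal S}(u)\mid\rho\in\widetilde{\mathcal H},\ u\text{ is a flow for }\alpha(\rho)\}.\tag{3}
$$

Its perimeter regularization with weight $\beta>0$ (cf. [GH]) is

$$
\min\{\mathcal J^{\mathcal S}(u)+\beta\operatorname{Per}(\rho)\mid\rho\in\widetilde{\mathcal H},\ u\text{ is a flow for }\alpha(\rho)\}.\tag{4}
$$

For $\mu>0$ the porous problem is

$$
\min\{\mathcal J(\mu\alpha(\rho),u)\mid\rho\in\mathcal H,\ u\text{ is a flow for }\mu\alpha(\rho)\}.\tag{5}
$$

The value $\mu=1$ gives the relaxed problem, and $\mu\to\infty$ is the first approximation scheme of [Ev1].

For the second scheme, take $\underline\alpha_k\downarrow0$ and $\overline\alpha_k\uparrow\infty$. Put $\underline\rho_k=(1+\overline\alpha_k)^{-1}$ and $\overline\rho_k=(1+\underline\alpha_k)^{-1}$, and assume, as in [Ev1], that $\gamma\overline\rho_k+(1-\gamma)\underline\rho_k\le\gamma$. Let $\alpha_k$ be the affine function that agrees with $\alpha$ at $\underline\rho_k$ and $\overline\rho_k$. The sizing problem is

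$$
\min\{\mathcal J(\alpha_k(\rho),u)\mid\rho\in\mathcal H,\ \underline\rho_k\le\rho\le\overline\rho_k,\ u\text{ is a flow for }\alpha_k(\rho)\}.\tag{6}
$$

For $R=0$, problems (3) and (5) always have solutions [Ev1, Theorems 3.3 and 4.1, Section 5].

## 3. Walls of Vanishing Thickness

The aim of this section is Proposition 3.3, on which all our steady examples rest. We start with a version of the perturbation argument of Brezzi, Rappaz, and Raviart [BRR].

**Lemma 3.1.** *Let $\mathcal S_k,\mathcal S\colon\mathcal V'\to\mathcal U$ be affine maps whose linear parts $T_k,T$ have norm at most one, and assume that $\mathcal S_kF\to\mathcal SF$ in $H^1(\Omega)$ for every $F$. Suppose that $u=\mathcal S\mathcal N(u)$ and that $I-T\mathcal N'(u)$ is invertible. Then, for large $k$, there are solutions of $u_k=\mathcal S_k\mathcal N(u_k)$ such that $u_k\to u$ in $H^1(\Omega)$ and $I-T_k\mathcal N'(u_k)$ is invertible.*

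*Proof.* By (2) and the compact embedding of $\mathcal V$ in $L^4(\Omega)$, the operator $\mathcal N'(u)\colon\mathcal V\to\mathcal V'$ is compact. Since $T_k\to T$ pointwise, the operators $L_k=I-T_k\mathcal N'(u)$ converge in norm to $I-T\mathcal N'(u)$. For large $k$ they therefore have inverses of norm at most some constant $C$.

Put $r_k=\mathcal S_k\mathcal N(u)-u$, so that $r_k\to0$ in $\mathcal V$. The equation for $u_k=u+w$ reads

$$
w=L_k^{-1}\big(r_k-R\,T_k\,b(w,w,\cdot)\big).
$$

By (2), for large $k$ the right-hand side is a contraction of the closed ball of radius $2C\|\nabla r_k\|$ in $\mathcal V$. This yields $u_k\to u$. The last claim follows because $\mathcal N'(u_k)\to\mathcal N'(u)$ in norm. □

The next lemma allows us to replace solid material by other media that suppress the flow.

**Lemma 3.2.** *Let $u$ be a non-degenerate flow through $G$. Assume that the coefficients $a_k$ have the following properties:*

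(i) *$\int_\Omega a_k|z|^2\to0$ for each $z\in\mathcal U$ that vanishes a.e. outside $G$;*

(ii) *if $z_k\rightharpoonup z$ in $H^1(\Omega)$ along a subsequence and $\int_\Omega a_k|z_k|^2$ is bounded, then $z=0$ a.e. outside $G$.*

*Then, for large $k$, there are non-degenerate flows $u_k$ for $a_k$ with $u_k\to u$ in $H^1(\Omega)$ and $\int_\Omega a_k|u_k|^2\to0$.*

*Proof.* Fix $F\in\mathcal V'$. Put $z=\mathcal S_{\alpha(\chi_G)}F$, $z_k=\mathcal S_{a_k}F$, and $\mathcal I(w)=\frac12\|\nabla w\|^2-\langle F,w-z\rangle$. The field $z_k$ minimizes $\mathcal I+\frac12\int a_k|\cdot|^2$ over $\mathcal U$, so (i) gives

$$
\limsup_{k\to\infty}\Big[\mathcal I(z_k)+\frac12\int_\Omega a_k|z_k|^2\Big]\le\mathcal I(z).
$$

Thus $\{z_k\}$ is bounded. By (ii) and lower semicontinuity, each weak limit point minimizes $\mathcal I$ among the fields in $\mathcal U$ vanishing outside $G$, and hence equals $z$. Moreover $\mathcal I(z_k)\to\mathcal I(z)$, so the convergence is strong. Lemma 3.1 now provides the flows $u_k$.

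Testing their equations with $u_k-u$ shows that $\int a_ku_k\cdot(u_k-u)\to0$. Since $\int a_k|u|^2\to0$, the Cauchy–Schwarz inequality gives $\int a_k|u_k|^2\to0$. □

We now describe the configuration that causes non-existence. It consists of an open set $D\subset\Omega$, a field $u^*\in\mathcal U$, and an oriented hypersurface $\Sigma\subset\Omega$. Write $\Phi(v)=\int_\Sigma v\cdot n$ for the flux through $\Sigma$. We require four conditions.

**(W1)** The field $u^*$ is the flow through $D$ for $R=0$.

**(W2)** There are smooth coordinates $(\tau,y)\in\mathbb R\times\mathbb R^{d-1}$ near $\overline\Sigma$ and a smooth, compactly supported function $\sigma(y)\ge0$ such that $\Sigma=\{\tau=0,\ \sigma(y)>0\}$. The sets

$$
W_\varepsilon=\{0<\tau<\varepsilon\sigma(y)\},\qquad0<\varepsilon\le2,
$$

lie in $D$ and are relatively compact in the coordinate patch. In $W_2$ we have $u^*=\nabla^\perp\psi$, where $\psi$ is smooth in the patch and $\psi=|\nabla\psi|=0$ on $\{\tau=0\}$.

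**(W3)** There is $\kappa\ne0$ such that $b(u^*,u^*,v)=\kappa\,\Phi(v)$ for all $v\in\mathcal V$.

**(W4)** Some $v_0\in\mathcal V$ vanishes a.e. on $\{u^*=0\}$ and has $\Phi(v_0)\neq0$.

**Proposition 3.3.** *Assume* (W1)–(W4).

(a) *If $R>0$, then $u^*$ is not a flow for any coefficient $a$ with $\int_\Omega a|u^*|^2=0$.*

(b) *There is a discrete set $E$ with the following property. For each $R\in(0,\infty)\setminus E$ there are finite unions $Z_k\subset D$ of disjoint closed balls, whose total volume and surface area tend to zero, and non-degenerate flows $u_k$ through $D\setminus Z_k$, such that $u_k\to u^*$ in $H^1(\Omega)$.*

*Proof.* (a) Such a coefficient vanishes a.e. on $\{u^*\ne0\}$, so $v_0\in\mathcal V(a)$. The field $v_0$ is also an admissible test function in (W1). Subtracting the two equations would give $R\kappa\Phi(v_0)=0$, which is false.

(b) *Step 1: making room for a wall.* Let $\eta$ be smooth, with $\eta=1$ on $(-\infty,1]$ and $\eta=0$ on $[2,\infty)$. For $0<\varepsilon\le1$, put $t=\tau/(\varepsilon\sigma)$, and define $\psi_\varepsilon=\eta(t)\psi$ in $W_{2\varepsilon}$ and $\psi_\varepsilon=0$ elsewhere. In $W_{2\varepsilon}$ we have

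$$
|\nabla^jt|\le C(\varepsilon\sigma)^{-j}\quad(j=1,2),\qquad|\psi|\le C\tau^2,\qquad|\nabla\psi|\le C\tau,\qquad\tau\le2\varepsilon\sigma .
$$

Hence $|\nabla^j\psi_\varepsilon|\le C\tau^{2-j}$ there for $j=0,1,2$, uniformly in $\varepsilon$. The function $\psi_\varepsilon$ is smooth off $\overline\Sigma$, and these bounds show that it belongs to $C^{1,1}(\mathbb R^d)$. Its gradient vanishes outside $W_{2\varepsilon}\subset\Omega$. Consequently,

$$
\hat u_\varepsilon=u^*-\nabla^\perp\psi_\varepsilon\in\mathcal U,\qquad\|\nabla(\hat u_\varepsilon-u^*)\|^2\le C|W_{2\varepsilon}|\to0,
$$

and $\hat u_\varepsilon$ vanishes a.e. outside $D\setminus W_\varepsilon$.

*Step 2: solving the equations.* Let $\mathcal V_\varepsilon$ be the closed subspace of $\mathcal V$ consisting of the fields that vanish a.e. outside $D\setminus W_\varepsilon$. These spaces increase as $\varepsilon\downarrow0$; let $\mathcal V_0$ be the closure of their union. For $\varepsilon\ge0$, let $T_\varepsilon F\in\mathcal V_\varepsilon$ be the Riesz representative of $F|_{\mathcal V_\varepsilon}$. Then $T_\varepsilon\to T_0$ pointwise, and the Stokes solution maps of the sets $D\setminus W_\varepsilon$ satisfy

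$$
\mathcal S_\varepsilon F=\hat u_\varepsilon+T_\varepsilon(F+\Delta\hat u_\varepsilon)\ \longrightarrow\ \mathcal S_0F:=u^*+T_0(F+\Delta u^*).
$$

Fields in $\mathcal V_0$ have zero trace on $\Sigma$. By (W1) and (W3), the functional $\mathcal N(u^*)+\Delta u^*$ therefore vanishes on $\mathcal V_0$. Thus $u^*=\mathcal S_0\mathcal N(u^*)$ for every $R$.

Furthermore, $I-T_0\mathcal N'(u^*)=I+R\mathcal K$, where $\mathcal K$ is compact and independent of $R$. This operator is invertible unless $-1/R$ is an eigenvalue of $\mathcal K$, and these exceptional values form a discrete set $E$. For $R\notin E$, Lemma 3.1 gives non-degenerate flows through $D\setminus W_\varepsilon$ that converge to $u^*$ as $\varepsilon\to0$.

*Step 3: replacing the wall by balls.* Here we use the familiar fact that many tiny obstacles can act as a solid body [RT]. Fix a small $\varepsilon>0$. In each cube $Q\subset W_\varepsilon$ of a lattice of mesh $h<1/2$, place a concentric closed ball of radius $h^{5-d}$. The union $Z^h$ of these balls has volume and surface area $O(h)$.

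Suppose that $z$ is defined on the unit cube and vanishes on a ball of radius $s$ in it. The Sobolev–Poincaré inequality with exponent 6 bounds the square of its mean by $Cs^{-d/3}\int|\nabla z|^2$. Rescaling with $s=h^{4-d}$, we obtain

$$
\int_Q|z|^2\le Ch^{2/3}\int_Q|\nabla z|^2\qquad\text{if }z=0\text{ on }Z^h\cap Q.
$$

Hence weak $H^1$ limits of fields vanishing on $Z^h$ vanish in $W_\varepsilon$. Lemma 3.2 thus applies to $G=D\setminus W_\varepsilon$ and the coefficients $\alpha(\chi_{D\setminus Z^h})$. A diagonal choice of $\varepsilon$ and $h$ completes the proof. □

## 4. Non-Existence of Black–White Solutions

In this section and the next, $f=0$. We need a flow that satisfies (W1)–(W4) and is also globally optimal for the Stokes design problem. Pironneau's necessary condition [Pi] asks for vorticity of constant magnitude on the free boundary. We take the vorticity to be constant throughout the fluid, which makes global optimality provable. Representing such flows by Schwarz functions is a known device [Cr]; we use the Schwarz function of a hyperbola [Da].

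**Example 4.1** (A Source in a Shear Flow). Write $z=x_1+ix_2=re^{i\theta}$. For $r>2$, using the principal square root, define

$$
S(z)=z\sqrt{1-4i/z^2},\qquad q_1+iq_2=i\big(z-\overline{S(z)}\big).\tag{7}
$$

Since $\operatorname{div}q+i\operatorname{curl}q=2\partial_z(q_1+iq_2)=2i$, the field $q$ is solenoidal and has vorticity 2. From $S(z)=z-2i/z+O(z^{-3})$ we find that its outward flux through each circle about the origin is

$$
\operatorname{Im}\oint(q_1-iq_2)\,dz=\operatorname{Re}\oint S\,dz=4\pi .
$$

The identity $S(z)^2=\bar z^2$ is equivalent to $x_1x_2=1$. Also, $\operatorname{Re}(S/z)>0$, while $\operatorname{Re}(\bar z/z)=(x_1^2-x_2^2)/r^2$. Therefore

$$
q(x)=0\iff x_1x_2=1\ \text{ and }\ |x_1|>|x_2|.\tag{8}
$$

For $0<\delta\le1/2$ and $\ell>0$, attach a bent channel to the annulus $A=\{3<r<4\}$:

$$
\Omega=A\ \cup\ \big((\tfrac72,6)\times(1,1+\delta)\big)\ \cup\ \{5<x_1<6,\ x_1^{-1}-\ell<x_2<1+\delta\}.
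$$

This is a doubly connected Lipschitz domain. Remove the end of the channel to obtain

$$
D=\Omega\setminus\{5<x_1<6,\ x_2\le x_1^{-1}\}.
$$

The set $D$ does not depend on $\ell$, and $|\Omega\setminus D|=\ell$. Given $\gamma\in(0,1)$, we choose $\ell$ so that $|D|=\gamma|\Omega|$. Set

$$
\rho^*=\chi_D,\qquad u^*=\chi_D\,q,\qquad g=u^*|_\Gamma,\qquad J^*=\tfrac12\|\nabla u^*\|^2>0 .
$$

By (8), $u^*$ is Lipschitz continuous and solenoidal.

For $d=3$ we replace $\Omega$, $D$, and $A$ by their products with $(0,1)$, and keep the formulas for $\rho^*$, $u^*$, $g$, and $J^*$. In both dimensions $\operatorname{curl}u^*=2\chi_D\,e$, where $e=1$ if $d=2$ and $e=(0,0,1)$ if $d=3$.

**Lemma 4.2.** *Example 4.1 satisfies* (W1)–(W4) *with $\Sigma=A\cap\{x_1x_2=1,\ x_1<-|x_2|\}$ and $\kappa=8\pi$.*

*Proof.* For $w\in H^1(\Omega)$ and $v\in\mathcal V$, integration by parts gives

$$
\int_\Omega\nabla w:\nabla v=\int_\Omega\operatorname{curl}w\cdot\operatorname{curl}v,\qquad\int_\Omega\operatorname{curl}v=0.\tag{9}
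$$

If $v$ vanishes outside $D$, then $\int\nabla u^*:\nabla v=2e\cdot\int\operatorname{curl}v=0$. This is (W1).

For (W2), take $\tau=x_1x_2-1$, and $y=r$ or $y=(r,x_3)$. Let $\sigma$ be small, and positive exactly on $(3,4)$ or $(3,4)\times(0,1)$, respectively. By (8), a local stream function of $q$ can be normalized to vanish together with its gradient on $\{\tau=0\}$.

For (W3), note that

$$
(u^*\cdot\nabla)u^*=\tfrac12\nabla|u^*|^2+2(u^*)^\perp .
$$

The planar solenoidal field $u^*-2e_r/r$ has no flux through the inner circle, so it equals $\nabla^\perp\psi_0$ for a single-valued $\psi_0$. Thus $(u^*)^\perp=-\nabla\psi_0+2e_\theta/r$, and

$$
b(u^*,u^*,v)=4\int_\Omega\frac{v\cdot e_\theta}{r}=4\int_0^{2\pi}\Phi_\theta(v)\,d\theta .
$$

Here $\Phi_\theta(v)$ is the counterclockwise flux through the half-line, or half-plane, of angle $\theta$. It is independent of $\theta$ because $v$ is solenoidal. The divergence theorem in the part of $A$ between $\{\theta=\pi\}$ and $\Sigma$ shows that it equals $\Phi(v)$ when $\Sigma$ is oriented counterclockwise. Hence $\kappa=8\pi$.

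For (W4), take $v_0=h\,x^\perp$, where $h\in C_c^\infty(A)$ is non-negative, non-zero, and independent of $\theta$. □

**Lemma 4.3.** *In Example 4.1, let $u\in\mathcal U$ vanish a.e. outside a set $G\subset\Omega$ with $|G|\le\gamma|\Omega|$. Then $\mathcal J^{\mathcal S}(u)\ge J^*$, with equality only if $u=u^*$ and $\chi_G=\rho^*$ a.e.*

*Proof.* Apply (9) with $w=u+u^*$ and $v=u-u^*$. We get

$$
\|\nabla u\|^2-\|\nabla u^*\|^2=\|\operatorname{curl}u\|^2-4|D|,\qquad\int_\Omega e\cdot\operatorname{curl}u=2|D| .
$$

Since $\operatorname{curl}u=0$ a.e. outside $G$, completing the square yields

$$
\mathcal J^{\mathcal S}(u)-J^*=\frac12\int_G|\operatorname{curl}u-2e|^2+2\big(|D|-|G|\big)\ge0 .
$$

Suppose that equality holds. Then $\operatorname{curl}u=2\chi_Ge$. The field $v=u-u^*$, extended by zero, is solenoidal and has bounded curl in $\mathbb R^d$. By elliptic regularity it lies in $W^{1,p}$ for all finite $p$, and so it is continuous.

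Let $Y$ be the interior of $\{v=0\}$ in $\mathbb R^d$. Consider $x\in\overline Y\cap\overline\Omega$ with $u^*(x)\ne0$. As $v(x)=0$, both $u$ and $u^*$ are non-zero in the intersection of $\Omega$ with a small ball about $x$. Hence $\operatorname{curl}v=0$ a.e. in that ball, and $v$ is harmonic there. It vanishes on an open subset of the ball, so $x\in Y$.

The set $Y$ contains the hole $\{r<3\}$. By (8), the set $\Omega\cap\{u^*\ne0\}$ has two components, and each reaches $\{r=3\}$ at points where $u^*\neq0$. The preceding paragraph shows first that $Y$ meets both components, and then that it contains them. Thus $u=u^*\neq0$ a.e. in $D$. The bound $|G|\le|D|$ now forces $\chi_G=\chi_D$ a.e., and $u=u^*$. □

**Theorem 4.4** (Non-Existence of Black–White Solutions). *Let $d\in\{2,3\}$ and $\gamma\in(0,1)$, and take the data of Example 4.1. There is a discrete set $E$ such that, for every $R\in(0,\infty)\setminus E$, the infimum in* (3) *equals $J^*$ and is not attained.*

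*Proof.* By Lemma 4.3 the infimum is at least $J^*$, and only the pair $(\rho^*,u^*)$ could have this value. That pair is infeasible by Lemma 4.2 and Proposition 3.3(a). Proposition 3.3(b) provides feasible pairs whose values tend to $J^*$. □

The minimizing sequence just constructed consists of Lipschitz fluid domains, and its designs converge to $\rho^*$ in the norm of $BV(\Omega)$. The theorem therefore remains true under any constraint $\operatorname{Per}(\rho)\le P$ with $P>\operatorname{Per}(\rho^*)$.

The exceptional set does not protect any particular Reynolds number. Multiplying $(f,g)$ by $t>0$ is equivalent to replacing $R$ by $tR$, so every $R>0$ admits a counterexample.

Non-uniqueness of flows is not the cause either. The difference $w$ of two flows through the same set, one of which is $u$, satisfies $\|\nabla w\|^2\le CR\|\nabla u\|\|\nabla w\|^2$. For small $R$, the designs in our minimizing sequence thus eventually carry exactly one flow.

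## 5. Limits of the Porous Approximations

For Stokes flows, both approximation schemes lead to optimal black–white designs [Ev1, Section 5 and Theorem 6.3]. In Example 4.1 they still converge strongly, and their values converge to the correct infimum. Nevertheless, the limit design can be arbitrarily poor. We need two lemmas, both concerning that example.

**Lemma 5.1.** *Let $(\rho_k,u_k)\in\mathcal H\times\mathcal U$ satisfy $\limsup\mathcal J^{\mathcal S}(u_k)\le J^*$ and $\int_\Omega(1-\rho_k)|u_k|^2\to0$. Then $(\rho_k,u_k)\to(\rho^*,u^*)$ in $L^1(\Omega)\times H^1(\Omega)$.*

*Proof.* The sequence is bounded. Let $(\rho,u)$ be a weak$^*\times$weak limit point. Since the velocities converge strongly in $L^2(\Omega)$ along the corresponding subsequence, $\rho=1$ a.e. on $\{u\neq0\}$. This set therefore has measure at most $\gamma|\Omega|$.

Lower semicontinuity and Lemma 4.3 give $u=u^*$, and the volume bound gives $\rho=\rho^*$. Thus the whole sequence converges weakly and $\|\nabla u_k\|\to\|\nabla u^*\|$. Finally,

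$$
\|\rho_k-\rho^*\|_{L^1}=\int_D(1-\rho_k)+\int_{\Omega\setminus D}\rho_k\to0.\qquad\square
$$

The next estimate is a balance of angular momentum. The interaction of a radial flux with rotational test fields also underlies Takeshita's counterexample to Leray's inequality [Ta].

**Lemma 5.2.** *For every $M>1$ there are $\delta_M>0$ and $R_M<\infty$ such that, if $\delta\le\delta_M$ and $R>R_M$, every flow $u$ through $D$ satisfies $\mathcal J^{\mathcal S}(u)>MJ^*$.*

*Proof.* Let $u$ be a flow through $D$ with $\mathcal J^{\mathcal S}(u)\le MJ^*$. Below, $C$ depends only on $M$. Since $D\subset\{3<r<7\}$, the number $J^*$ is bounded independently of $\delta$ and $\ell$. As $u=q$ on the inner boundary of $A$, it follows that $\|u\|_{H^1(A)}\le C$.

For solenoidal $w\in H^1(A)$, put

$$
\Lambda(w)=\int_A((w\cdot\nabla)w)\cdot x^\perp=\int_{\partial A}(w\cdot n)(w\cdot x^\perp).
$$

Let $h\in C_c^\infty(A;[0,1])$ be independent of $\theta$. The embedding $H^1(A)\subset L^6(A)$ gives

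$$
|b(w,w,hx^\perp)-\Lambda(w)|\le C\|w\|^2_{H^1(A)}\|1-h\|_{L^3(A)}.\tag{10}
$$

Letting $h\to1$ in (W3), we find $\Lambda(u^*)=8\pi\int_3^4r\,dr=28\pi$.

The traces of $u$ and $u^*$ on $\partial A$ agree except on the mouth of the channel, whose surface measure is at most $2\delta$. The trace embedding $H^1(A)\to L^4(\partial A)$ therefore yields $|\Lambda(u)-28\pi|\le C\sqrt\delta$. Choose $\delta_M$ so that this bound is at most $\pi$. Then fix $h$, depending only on $M$, so that the right-hand side of (10) is at most $\pi$ for $w=u$. Testing (1) with $hx^\perp$ gives

$$
26\pi R\le R\,b(u,u,hx^\perp)=-\int_A\nabla u:\nabla(hx^\perp)\le C .
$$

This bounds $R$ in terms of $M$. □

**Theorem 5.3** (Convergence to a Non-Optimal Design). *In Example 4.1, let $R\in(0,\infty)\setminus E$. Consider either the problems* (5) *with $\mu=\mu_k\to\infty$, or the problems* (6). *Let $(\rho_k,u_k)$ be feasible pairs whose values exceed the respective infima by $o(1)$. Then the infima converge to $J^*$, and*

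$$
(\rho_k,u_k)\to(\rho^*,u^*)\qquad\text{strongly in }L^1(\Omega)\times H^1(\Omega).
$$

*The limit pair does not satisfy the Navier–Stokes equations. If, in addition, $\delta\le\delta_M$ and $R>R_M$, then every flow for the limit design has power greater than $MJ^*$.*

*Proof.* We first show that the upper limit of the infima is at most $J^*$. For (5) this follows from Theorem 4.4, because every feasible pair of (3) is feasible in (5) with the same value.

For (6), use Proposition 3.3(b) to fix a non-degenerate flow $u$ through a set $G\subset D$, with $\mathcal J^{\mathcal S}(u)$ as close to $J^*$ as desired. The two-valued designs $\overline\rho_k\chi_G+\underline\rho_k\chi_{\Omega\setminus G}$ belong to $\mathcal H$. Their coefficients equal $\underline\alpha_k$ in $G$ and $\overline\alpha_k$ elsewhere. Lemma 3.2 therefore provides flows whose values tend to $\mathcal J^{\mathcal S}(u)$.

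It follows that $\limsup\mathcal J^{\mathcal S}(u_k)\le J^*$ and that the porous dissipation of $u_k$ is bounded. The inequalities

$$
\mu\alpha(\rho)\ge\mu(1-\rho),\qquad\alpha_k(\rho)\ge\overline\alpha_k(\overline\rho_k-\rho)
$$

imply $\int(1-\rho_k)|u_k|^2\to0$ in either case. Lemma 5.1 gives the convergence of the pairs, and hence the matching lower bound for the infima. The last two claims are Proposition 3.3(a) and Lemma 5.2. □

## 6. Relaxation and Perimeter Regularization

Relaxation and perimeter penalization are the usual remedies for an ill-posed design problem. We now show that (5) and (4) can also lack solutions. Here we allow a smooth body force, which gives much more freedom in the choice of the domain.

**Theorem 6.1** (Non-Existence for the Porous and Regularized Problems).

(a) *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain that is not simply connected, and let $\gamma\in(0,1)$. There are data $f,g$, both restrictions of smooth fields, and a discrete set $E$, such that for all $R\in(0,\infty)\setminus E$ and all $\mu>0$ neither* (3) *nor* (5) *has a solution.*

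(b) *If, in addition, $\Omega$ contains a closed disc $B$ of area $(1-\gamma)|\Omega|$, the data can be chosen so that, for those $R$, problem* (4) *also has no solution for any $\beta>0$.*

(c) *There are a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with connected exterior, a volume fraction $\gamma\in(0,1)$, and smooth data, for which all the conclusions of* (a) *and* (b) *hold.*

*In each case the infima are finite.*

*Proof. Step 1: a curved jet.* Let $K$ be a bounded component of $\mathbb R^2\setminus\Omega$. Since $\Omega$ is Lipschitz, $K$ has interior points and lies at a positive distance from the other components. Join an interior point of $K$ by a circular arc to a point outside a disc containing $\overline\Omega$. In case (b) the arc can be chosen to miss $B$, by slightly bending a segment that points away from the centre of $B$.

We fix an open set $O$ containing $K$ and the arc. In case (a), $O$ is a neighbourhood so small that $|O\cap\Omega|\le\gamma|\Omega|$. In case (b), $O=\mathbb R^2\setminus B$. Put $D=O\cap\Omega$, and let $m$ be the sum of area measure on $\Omega$ and length measure on $\Gamma$.

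In polar coordinates about the centre of the arc, choose a thin sector

$$
X=\{r_0<r<r_1,\ \theta_0<\theta<\theta_1\},\qquad\overline X\subset O,
$$

along the arc. One of its straight sides lies in the interior of $K$, and the other lies in the unbounded component of $\mathbb R^2\setminus\overline\Omega$. We take $r_0$ and $r_1$ so that the corresponding circles are $m$-null, which excludes only countably many radii.

Let $\varphi(r)$ be smooth, positive on $(r_0,r_1)$, and zero elsewhere, and put $u_0=\chi_X\varphi(r)e_\theta$. This field is smooth and solenoidal near $\overline\Omega$, and $(u_0\cdot\nabla)u_0=-\chi_X\varphi^2e_r/r$ there. For $v\in\mathcal V$, the radial flux through the arcs $\{r=\text{const},\ \theta_0<\theta<\theta_1\}$ is the same for all $r\in[r_0,r_1]$. With $\Sigma=\Omega\cap\{r=r_0,\ \theta_0<\theta<\theta_1\}$, we obtain

$$
b(u_0,u_0,v)=\kappa\,\Phi(v),\qquad\kappa=-\int_{r_0}^{r_1}\frac{\varphi^2}{r}\,dr\neq0.\tag{11}
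$$

*Step 2: filling with vortices.* By the Vitali–Besicovitch theorem [AFP, Theorem 2.19], $m$-almost all of $O\setminus\overline X$ is covered by countably many disjoint closed discs in $O\setminus\overline X$ with $m$-null boundaries. On the $j$th disc, with centre $x^j$, take a smooth circular vortex

$$
u_j=\varphi_j(|x-x^j|^2)(x-x^j)^\perp,
$$

with amplitude positive in the open disc and zero outside it. As is well known, the inertial term of such a vortex is radial, and hence a gradient. Choose the amplitudes so small that $\sum_{j\ge1} u_j$ converges in every $C^n$ norm, and set

$$
u^*=u_0+\sum_{j\ge1}u_j,\qquad f=-\Delta u^*,\qquad g=u^*|_\Gamma .
$$

Then $u^*=0$ in $\Omega\setminus D$, and $u^*\ne0$ at $m$-almost every point of $O$. The choice of $f$ gives (W1), as well as

$$
\mathcal J^{\mathcal S}(u)=\mathcal J^{\mathcal S}(u^*)+\tfrac12\|\nabla(u-u^*)\|^2\qquad\forall u\in\mathcal U.\tag{12}
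$$

The summands of $u^*$ have disjoint supports, so (11) gives (W3).

For (W2), take $\tau=r-r_0$, $y=\theta$, and $\psi=\int_{r_0}^r\varphi$. Choose a smooth function on $\mathbb R^2$ that is positive in $\Omega$ and zero elsewhere, and let $\sigma$ be a small multiple of its restriction to the inner arc of $X$. Such a function is bounded by a multiple of the distance to $\Gamma$, so we can arrange that $W_2\subset X\cap\Omega$.

For (W4), take $\zeta\in C_c^\infty(O)$ equal to one near $K$ and to zero near the other components of $\mathbb R^2\setminus\Omega$. Then $v_0=\nabla^\perp\zeta$ is supported in $D$, and $|\Phi(v_0)|=1$.

*Step 3: proof of* (a). By (12) and Proposition 3.3(b), the infima in (3) and (5) equal $\mathcal J^{\mathcal S}(u^*)$ for $R\notin E$. A minimizer would have velocity $u^*$ and zero porous dissipation. Proposition 3.3(a) excludes this. The argument applies to both choices of $O$.

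*Step 4: proof of* (b). Now $\Gamma\subset O$, so $g\ne0$ a.e. on $\Gamma$. Let $(\rho,u)$ be feasible in (4) with $\operatorname{Per}(\rho)<\infty$. For a.e. $x\in\Gamma$, the mean of $|u-g(x)|$ over the intersection of $\Omega$ with a ball about $x$ tends to zero with the radius [AFP, Theorem 3.87]. Since

$$
|g(x)|\,(1-\rho)\le|u-g(x)|\qquad\text{a.e. in }\Omega,
$$

the function $1-\rho$ has zero trace on $\Gamma$. Hence $\operatorname{Per}(\rho)$ is the full perimeter of the solid set in the whole space. That set has measure at least $|B|$, and the isoperimetric inequality gives $\operatorname{Per}(\rho)\ge\operatorname{Per}(\chi_B)$.

The designs of Proposition 3.3(b) have perimeters tending to $\operatorname{Per}(\chi_D)=\operatorname{Per}(\chi_B)$. The infimum in (4) is therefore

$$
\mathcal J^{\mathcal S}(u^*)+\beta\operatorname{Per}(\chi_B).
$$

By (12), a minimizer would again have velocity $u^*$, which is impossible.

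*Step 5: proof of* (c). Take a planar instance of (b), with domain $\Omega'$, velocity $u'$, and closed disc $B'$ of radius $s$ centred at the origin. Define

$$
\Omega=\big(\Omega'\times(-s,s)\big)\cup\big(\operatorname{int}B'\times(-2s,2s)\big),\qquad u^*=u'(x_1,x_2)+\xi(x_3)\,(1,0,0),
$$

where $\xi$ is smooth, zero on $[-s,s]$, and positive elsewhere. Let $f=-\Delta u^*$ and $g=u^*|_\Gamma$. Let $B$ be the closed ball of radius $s$ about the origin, put $D=\Omega\setminus B$, and define $\gamma$ by $|D|=\gamma|\Omega|$.

The field $u^*$ vanishes on $B$, and $g\neq0$ a.e. on $\Gamma$. Its two summands are nowhere simultaneously non-zero in $\Omega$, and the second has no inertial term. Conditions (W1)–(W4) thus hold for the product of the planar arc $\Sigma$ with $(-s,s)$. For (W2) we multiply $\sigma$ by a smooth function of $x_3$ with values in $[0,1]$ that is positive exactly on $(-s,s)$. For (W4) we multiply $v_0$ by the same function. Steps 3 and 4 now apply without change. □

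The body force is needed here only to accommodate the volume constraint. If that constraint is dropped, one can take $\Omega=D=A$, $f=0$, and $u^*=q$ from (7). Then (12) and (W1)–(W4) hold, and $\operatorname{Per}(\chi_D)=0$. By Proposition 3.3, none of (3), (4), and (5) has a solution for positive $R$ outside a discrete set.

## 7. Oscillating Flows

In the preceding examples, the missing minimizer is a fluid region slit along $\Sigma$. Unsteady inertia can produce a failure that such slits do not repair.

Let $g=0$ and consider

$$
\partial_tu-\Delta u+a\,u+\nabla p=f(x)\cos\omega t,\qquad\operatorname{div}u=0,\qquad a=\alpha(\rho),\quad\omega>0 .
$$

The periodic solution is $u=\operatorname{Re}(Ue^{i\omega t})$, where $U$ is the unique element of the complexification of $\mathcal V(a)$ with

$$
\int_\Omega\nabla U:\nabla v+\int_\Omega(a+i\omega)\,U\cdot v=\int_\Omega f\cdot v\qquad\forall v\in\mathcal V(a).\tag{13}
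$$

We minimize the time average of the total power,

$$
\overline{\mathcal J}(\rho)=\frac14\int_\Omega\big(|\nabla U|^2+a|U|^2\big)-\frac12\int_\Omega f\cdot\operatorname{Re}U .
$$

The following identity is a form of the impedance matching principle of circuit theory; see [MP] for its use in shape-independent bounds in optics.

**Lemma 7.1.** *Put $U^*=(1-i)f/(2\omega)$. For every design,*

$$
\overline{\mathcal J}(\rho)=-\frac{\|f\|^2}{8\omega}+\frac\omega4\|U-U^*\|^2 .
$$

*Proof.* Testing (13) with $\overline U$ gives

$$
\int_\Omega\big(|\nabla U|^2+a|U|^2\big)=\int_\Omega f\cdot\operatorname{Re}U,\qquad\omega\|U\|^2=-\int_\Omega f\cdot\operatorname{Im}U.\tag{14}
$$

The first identity shows that $\overline{\mathcal J}=-\frac14\int f\cdot\operatorname{Re}U$. The second shows that $\omega\|U-U^*\|^2=\|f\|^2/(2\omega)-\int f\cdot\operatorname{Re}U$. □

We shall use Allaire's homogenization theorem [Al] in the following form. For a smooth bounded domain $G\subset\mathbb R^d$ and a constant $c>0$, there are domains $G_k$, obtained by removing periodically arranged balls from $G$, with this property: for every force in $L^2(G)$, the no-slip Stokes flows in $G_k$, extended by zero, converge weakly in $H^1_0(G)$ to the Brinkman flow in $G$ with constant coefficient $c$.

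**Theorem 7.2** (Optimality of a Porous Material). *Let $G\Subset\Omega$ be a smooth domain with $|G|\le\gamma|\Omega|$. Let $\lambda$ be its first Stokes eigenvalue, let $f$ be a corresponding eigenfunction extended by zero, and let $\omega>\lambda$. Then*

$$
\inf_{\widetilde{\mathcal H}}\overline{\mathcal J}=\min_{\mathcal H}\overline{\mathcal J}=-\frac{\|f\|^2}{8\omega},
$$

*and the minimum is attained at $\rho=\chi_G/(1+\omega-\lambda)$. No black–white design attains this value. Nor is it attained when* (13) *is posed, with $a=0$, in any closed subspace of $\mathcal V$. Moreover, for each ball $B\subset G$, the infimum over black–white designs with $\rho=1$ in $B$ is strictly larger.*

*Proof.* For the stated porous design, $a=\omega-\lambda$ in $G$ and $a=\infty$ elsewhere. The solution of (13) is then $f/(\omega+i\omega)=U^*$, which is optimal by Lemma 7.1.

Take Allaire's domains $G_k$ with $c=\omega-\lambda$. Let $T_k$ and $T$ be the steady solution operators of $G_k$ and of the limit problem. The amplitudes $U_k=T_k(f-i\omega U_k)$ are bounded in $H^1_0(G)$ by (14), and hence precompact in $L^2$. The operators $T_k$ are uniformly bounded on $L^2$ and converge pointwise to $T$. Every limit point of $\{U_k\}$ therefore solves $U=T(f-i\omega U)$, and equals $U^*$. By Lemma 7.1, the designs $\chi_{G_k}\in\widetilde{\mathcal H}$ approach the minimum.

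Lemma 7.1 and (14) hold equally in any closed subspace of $\mathcal V$ with $a=0$, and this covers all black–white designs. If the value were attained, we would have $U=U^*$. The first identity in (14) would then read $\lambda\|f\|^2/(2\omega^2)=\|f\|^2/(2\omega)$, contradicting $\omega>\lambda$.

Finally, $\operatorname{curl}f$ is not identically zero, by (9). It solves $-\Delta w=\lambda w$ in $G$ and is therefore analytic, so it cannot vanish throughout $B$. Hence there is a real solenoidal $v\in C_c^\infty(B)$ with $\int f\cdot v\ne0$. If $\rho=1$ in $B$, subtracting the equations for $U$ and $U^*$ gives

$$
\int_\Omega(U-U^*)\cdot(i\omega v-\Delta v)=(\omega-\lambda)\int_\Omega U^*\cdot v\ne0 .
$$

This bounds $\|U-U^*\|$ from below independently of $\rho$, and Lemma 7.1 gives the last claim. □

At the threshold $\omega=\lambda$, the same computation shows that the black–white design $\chi_G$ is optimal.

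## 8. Conclusions and Further Research

The existence theorems of [Ev1] hold for all domains and data at $R=0$, and they cannot be extended in that generality to any $R>0$. A perimeter penalty does not restore existence in general. Strong convergence of porous designs to a black–white limit also gives no assurance about the performance of that limit, even when the velocities and the optimal values converge as well.

Our steady examples depend on a multivalued pressure, and hence on a domain that is not simply connected. We do not know whether similar examples exist in a disc or a ball, or whether non-existence persists on an open set of data. It also remains open whether the steady Navier–Stokes problem always has a solution once walls of zero thickness are admitted. Theorem 7.2 shows that for oscillating Stokes flows this enlargement of the design set is not sufficient.
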